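\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Exponential Convergence of Augmented Primal-dual
Gradient Algorithms under Partial Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li and Nagahara that the augmented
primal-dual gradient algorithm converges globally and exponentially for smooth,
partially strongly convex functions. Part of the penalty term is moved into the
multiplier. The squared Euclidean norm of the error then decays exponentially,
as one sees by completing a single square. The proof needs no frequency-domain
analysis, Hessians, or block matrix inequalities. It covers every positive
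penalty parameter and gives an explicit rate. The argument extends to functions
that are strongly convex only on the feasible set, and to distributed
optimization.
\end{abstract}

\section{Introduction}
Primal-dual gradient dynamics are a standard tool for constrained optimization,
and are often applied to the augmented Lagrangian of \cite{hestenes,powell}.
For smooth, strongly convex functions and affine constraints, their exponential
convergence has been proved with a non-quadratic Lyapunov function
\cite{cortes}, with integral quadratic constraints (IQCs) \cite{dhingra}, and
with quadratic forms that contain a primal-dual cross term \cite{qu,cisneros}.

The penalty term can make up for missing curvature of the objective
\cite{cisneros,chenli,ozaslan}. Li and Nagahara \cite[Theorem~1]{li} showed
that curvature is needed only along the kernel of the constraint matrix. Their
proof combines a Hurwitz lemma, an exponential IQC criterion, the
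Kalman-Yakubovich-Popov (KYP) lemma, and a perturbation of the transfer
function. It treats square and non-square constraint matrices separately and
gives no explicit rate. The subsequent work \cite{lizhu} starts from the same
Hurwitz lemma and handles inequality constraints by common Lyapunov matrices.
The shortest earlier route to the theorem that we know is to observe that the
penalized objective is strongly convex, and then to follow \cite{qu} or
\cite{cisneros}. The work then lies in tuning and verifying a Lyapunov matrix.

In this work, we replace that step by a change of the dual variable and a
three-line estimate. The ingredients have precedents. Shifting the multiplier
by the constraint residual goes back to the method of multipliers. It relates
incremental and non-incremental iterations in \cite{alghunaim}, and it
identifies augmentation with proportional-integral (PI) control of the
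multiplier in \cite{ramirez,centorrino}. Our shifted system has the form of the
transformed primal-dual flow of Chen and Wei \cite{chenwei} and of the PI
dynamics of \cite{cerone}. Those works already exploit its dual damping to
prove exponential stability under strong convexity. Our estimate is closest in
spirit to \cite{chenwei} and to the discrete-time proof of Alghunaim and Sayed
\cite{alghunaim}.

The contribution here is to use the shift only as a proof device, and to shift
only a part of the penalty. The part is chosen so that co-coercivity absorbs
the single error term, while the rest of the penalty supplies the missing
curvature. No convergence result from the works above is invoked.

Notation: We write $\|\cdot\|$ for the Euclidean norm and the induced matrix
norm, $I$ for an identity matrix, $\mathbf{1}_N$ for the all-ones vector, and
$\otimes$ for the Kronecker product. The relation $A\preceq B$ says that $B-A$
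is positive semidefinite.

\section{Preliminaries}
We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^n} f(x)\quad\text{subject to } Tx=b,
\end{equation}
with $f$ differentiable, $T\in\mathbb{R}^{m\times n}$, $m\le n$, and
$b\in\mathbb{R}^m$. Let $P$ be the orthogonal projection onto $\ker T$. The
hypotheses are those of \cite{li}, in the same order.

\begin{assumption}\label{as:convex}
$f$ is convex.
\end{assumption}

\begin{assumption}\label{as:smooth}
For some $l>0$ and all $x,y\in\mathbb{R}^n$,
\[
(\nabla f(x)-\nabla f(y))^\top(x-y)\le l\|x-y\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:rank}
$\kappa_1 I\preceq TT^\top\preceq\kappa_2 I$, where $0<\kappa_1\le\kappa_2$.
\end{assumption}

\begin{assumption}\label{as:partial}
$f$ is partially strongly convex along $\ker T$: for some $\mu>0$ and all
$x,y\in\mathbb{R}^n$,
\[
(\nabla f(x)-\nabla f(y))^\top(x-y)\ge\mu\|P(x-y)\|^2 .
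\]
\end{assumption}

\begin{assumption}\label{as:solution}
Problem \eqref{eq:problem} has a minimizer $x^*$.
\end{assumption}

If $m=n$, then $P=0$, and Assumption~\ref{as:partial} follows from convexity
for every $\mu>0$.

\begin{remark}
In \cite{li}, Assumption~\ref{as:partial} is written in the coordinates
$x'=Q^\top x$, where $T^\top=QR$ is a QR decomposition. It is imposed on the
block $x'_S$ that does not enter the constraint \cite[Remark~2]{li}. This block
consists of the last $n-m$ coordinates, so $\|x'_S\|=\|Px\|$, which gives the
form above.

The index set is printed there as $S=\{n-m+1,\dots,n\}$ rather than
$\{m+1,\dots,n\}$. If $2m\ge n$, the printed condition implies ours and is thus
covered. If $2m<n$, it must be read as a misprint. Indeed, take $T=[I_m~~0]$,
$b=0$, $Q=I$, and $f(x)=\frac12\|x\|^2-\frac12\log(1+x_{m+1}^2)$. The printed
hypotheses hold, but $s=x_{m+1}$ obeys $\dot s=-s^3/(1+s^2)$ and decays only
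like $t^{-1/2}$.
\end{remark}

We use two standard facts. First, $T^\top T$ and $TT^\top$ have the same
nonzero eigenvalues, so
\begin{equation}\label{eq:TT}
\kappa_1(I-P)\preceq T^\top T\preceq\kappa_2 I .
\end{equation}
The second is co-coercivity \cite[Theorem~2.1.5]{nesterov}, on which \cite{li}
also relies. If a differentiable convex function $\phi$ on $\mathbb{R}^n$
satisfies Assumption~\ref{as:smooth} with constant $1/\varepsilon$, then, for
all $x,y$,
\begin{equation}\label{eq:coco}
\varepsilon\|\nabla\phi(x)-\nabla\phi(y)\|^2
\le(\nabla\phi(x)-\nabla\phi(y))^\top(x-y).
\end{equation}
In particular, $\nabla\phi$ is $(1/\varepsilon)$-Lipschitz.

\section{Augmented Primal-dual Algorithm}
Fix any $\alpha>0$. Descent in $x$ and ascent in $\lambda$ on
$f(x)+\lambda^\top(Tx-b)+\frac{\alpha}{2}\|Tx-b\|^2$ yield
\begin{equation}\label{eq:algorithm}
\begin{aligned}
\dot x&=-\nabla f(x)-T^\top\lambda-\alpha T^\top(Tx-b),\\
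\dot\lambda&=Tx-b .
\end{aligned}
\end{equation}
The vector field is globally Lipschitz, so solutions exist for all $t\ge0$.
Since $x^*$ is optimal, $\nabla f(x^*)$ is orthogonal to $\ker T$. Hence
$\nabla f(x^*)=-T^\top\lambda^*$ for some $\lambda^*$. The errors
$\tilde x=x-x^*$ and $\tilde\lambda=\lambda-\lambda^*$ therefore satisfy
\begin{equation}\label{eq:error}
\begin{aligned}
\dot{\tilde x}&=-(\nabla f(x)-\nabla f(x^*))
-\alpha T^\top T\tilde x-T^\top\tilde\lambda,\\
\dot{\tilde\lambda}&=T\tilde x .
\end{aligned}
\end{equation}

\begin{remark}
The derivative of $\|\tilde x\|^2+\|\tilde\lambda\|^2$ vanishes whenever
$\tilde x=0$, because the multiplier has no damping of its own. However, the
penalty term in \eqref{eq:error} can be grouped with either of its neighbors.
Grouped with the gradient, it damps the primal directions orthogonal to
$\ker T$. Grouped with the multiplier, it damps the resulting dual variable.
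We divide it between the two.
\end{remark}

\section{Exponential Convergence by a Multiplier Shift}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:solution} hold and let $\alpha>0$.
Along every solution of \eqref{eq:algorithm}, the error
$z=(\tilde x,\tilde\lambda)$ satisfies
\begin{equation}\label{eq:bound}
\|z(t)\|\le 3e^{-\rho t}\|z(0)\|,\qquad t\ge0,
\end{equation}
where
\[
\rho=\frac12\min\left\{\mu,\ \frac{\alpha\kappa_1}{2},\
\frac{\kappa_1}{l+\alpha\kappa_2}\right\}.
\]
In particular, $x(t)$ converges exponentially to $x^*$, which is therefore the
only minimizer of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Let $\varepsilon=\min\{\alpha/2,\ 1/(l+\alpha\kappa_2)\}$, so that
$2\rho=\min\{\mu,\varepsilon\kappa_1\}$. Put
\begin{gather*}
\phi(x)=f(x)+\tfrac{\alpha-\varepsilon}{2}\|Tx-b\|^2,\\
u=\nabla\phi(x)-\nabla\phi(x^*),\qquad
w=\tilde\lambda+\varepsilon T\tilde x .
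\end{gather*}
Then \eqref{eq:error} reads
\begin{equation}\label{eq:shifted}
\dot{\tilde x}=-u-T^\top w,\qquad
\dot w=T\tilde x-\varepsilon T(u+T^\top w).
\end{equation}
The function $\phi$ is convex and satisfies Assumption~\ref{as:smooth} with
constant $l+\alpha\kappa_2\le1/\varepsilon$. Thus \eqref{eq:coco} gives
\begin{equation}\label{eq:a}
\tilde x^\top u\ge\varepsilon\|u\|^2 .
\end{equation}
Assumption~\ref{as:partial}, \eqref{eq:TT}, and
$\alpha-\varepsilon\ge\varepsilon$ give
\begin{equation}\label{eq:b}
\begin{aligned}
\tilde x^\top u
&=\tilde x^\top(\nabla f(x)-\nabla f(x^*))
+(\alpha-\varepsilon)\|T\tilde x\|^2\\
&\ge\mu\|P\tilde x\|^2+\varepsilon\kappa_1\|(I-P)\tilde x\|^2
\ge2\rho\|\tilde x\|^2 .
\end{aligned}
\end{equation}
Differentiate $V=\|\tilde x\|^2+\|w\|^2$ along \eqref{eq:shifted}. The terms
$\pm2w^\top T\tilde x$ cancel, and
\begin{equation}\label{eq:decay}
\begin{aligned}
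\dot V&=-2\tilde x^\top u-2\varepsilon u^\top T^\top w
-2\varepsilon\|T^\top w\|^2\\
&\le-2\tilde x^\top u+\varepsilon\|u\|^2-\varepsilon\|T^\top w\|^2\\
&\le-\tilde x^\top u-\varepsilon\kappa_1\|w\|^2\ \le\ -2\rho V .
\end{aligned}
\end{equation}
The first inequality is $\|u+T^\top w\|^2\ge0$, the second uses \eqref{eq:a}
and Assumption~\ref{as:rank}, and the third uses \eqref{eq:b}. Hence
$\|\tilde x(t)\|^2\le V(t)\le e^{-2\rho t}V(0)$, which is the assertion of
\cite[Theorem~1]{li}.

For the constant in \eqref{eq:bound}, note that
$\varepsilon^2\|T\|^2\le\frac{\alpha}{2}\cdot\frac{1}{\alpha\kappa_2}
\cdot\kappa_2=\frac12$. So the map $z\mapsto(\tilde x,w)$ and its inverse have
norm at most $1+1/\sqrt2$, whose square is less than $3$.
\end{proof}

\begin{remark}
In the original variables,
$V=\|z\|^2+2\varepsilon\tilde\lambda^\top T\tilde x
+\varepsilon^2\|T\tilde x\|^2$. Without the last term, this is the form used in
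\cite{qu,cisneros}, whose positivity requires a separate condition. The proof
in \cite{qu} then represents the gradient increment by a state-dependent
symmetric matrix, takes a Schur complement, and bounds it by four matrix
comparisons. The proof in \cite{cisneros} solves three coupled inequalities for
the cross-term weight and the rate. These steps disappear in the variables
$(\tilde x,w)$. The function $V$ is a sum of two squares, and
\eqref{eq:decay} produces the same two squares. The positive term
$2\varepsilon\|T\tilde x\|^2$, which arises from differentiating the cross
term, needs no estimate: it is exactly accounted for by the part of the penalty
left out of $\phi$.
\end{remark}

\begin{remark}
When $\kappa_1=\kappa_2=\kappa$, the exponent in \eqref{eq:bound} is within a
factor of $4$ of the best one valid for the whole class. Take
$T=[\sqrt\kappa~~0]$ and $f(x)=\frac12(cx_1^2+\mu x_2^2)$, with $\mu\le l$ and
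$c\in\{0,l\}$. The eigenvalues of \eqref{eq:error} are $-\mu$ and the roots of
$s^2+as+\kappa$, where $a=c+\alpha\kappa$. One of these roots has real part at
least $-\min\{a/2,\,2\kappa/a\}$. So no uniform exponent exceeds
$\min\{\mu,\ \alpha\kappa/2,\ 2\kappa/(l+\alpha\kappa)\}\le4\rho$.
\end{remark}

\section{Applications to Distributed Optimization}
Assumption~\ref{as:partial} entered the proof only through \eqref{eq:b}. We
first weaken it, and then treat consensus constraints.

\subsection{Relaxing partial strong convexity}
Strong convexity on the feasible set is strictly weaker than
Assumption~\ref{as:partial}, as $f(x)=(x_1+x_2)^2$ with $T=[1~~0]$ shows. It is
still sufficient. In fact, we need only the restricted secant inequality (RSI)
\cite{zhang} on that set: for some $\mu>0$ and all $x$ with $Tx=b$,
\begin{equation}\label{eq:rsi}
(\nabla f(x)-\nabla f(x^*))^\top(x-x^*)\ge\mu\|x-x^*\|^2 .
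\end{equation}
That a penalty extends such an inequality to the whole space is known from
consensus optimization \cite{shi,alghunaim}. We include the argument.

\begin{corollary}\label{cor:rsi}
Under Assumptions~\ref{as:convex}--\ref{as:rank} and \ref{as:solution} and
condition \eqref{eq:rsi}, the bound \eqref{eq:bound} holds with some $\rho>0$
that depends only on $\mu$, $l$, $\alpha$, $\kappa_1$, and $\kappa_2$.
\end{corollary}

\begin{proof}
Keep $\varepsilon$, $\phi$, and $u$ as above, and let $x_p=x^*+P\tilde x$,
which is feasible. The first line of \eqref{eq:b}, convexity, and
\eqref{eq:TT} give
\begin{equation}\label{eq:normal}
\tilde x^\top u\ge\varepsilon\|T\tilde x\|^2
\ge\varepsilon\kappa_1\|x-x_p\|^2 .
\end{equation}
On the feasible set, $\nabla\phi=\nabla f$. By \eqref{eq:rsi}, the
Cauchy-Schwarz inequality, and the Lipschitz bound for $\nabla\phi$,
\begin{align*}
\mu\|x_p-x^*\|&\le\|\nabla\phi(x_p)-\nabla\phi(x^*)\|\\
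&\le\|u\|+\varepsilon^{-1}\|x-x_p\| .
\end{align*}
Since $\|\tilde x\|^2=\|x-x_p\|^2+\|x_p-x^*\|^2$, it follows from \eqref{eq:a}
and \eqref{eq:normal} that $\|\tilde x\|^2\le C\,\tilde x^\top u$, where
\[
C=\frac{1}{\varepsilon\kappa_1}
+\frac{2}{\mu^2}\left(\frac1\varepsilon+\frac{1}{\varepsilon^3\kappa_1}\right).
\]
As $1/C\le\varepsilon\kappa_1$, the estimate \eqref{eq:decay} holds with
$2\rho=1/C$, and \eqref{eq:bound} follows as before.
\end{proof}

\subsection{Relaxing local strong convexity}
Suppose $N\ge2$ agents on a connected undirected graph minimize
$F=\sum_{i=1}^N f_i$ over $\mathbb{R}^n$. Let the graph Laplacian $L$ have
eigenvalues $0=\gamma_1<\gamma_2\le\dots\le\gamma_N$. With
$\boldsymbol L=L\otimes I_n$, $f(x)=\sum_i f_i(x_i)$, and $\alpha>0$, the
distributed PI algorithm considered in \cite{li} is
\begin{equation}\label{eq:distributed}
\dot x=-\nabla f(x)-\alpha\boldsymbol Lx-\boldsymbol L\lambda,\qquad
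\dot\lambda=\boldsymbol Lx .
\end{equation}

\begin{corollary}\label{cor:distributed}
Let each $f_i$ satisfy Assumptions~\ref{as:convex} and \ref{as:smooth}. Suppose
that $F$ has a minimizer $y^*$ with
$\nabla F(y)^\top(y-y^*)\ge N\mu\|y-y^*\|^2$ for some $\mu>0$ and all $y$, as
is the case when $F$ is strongly convex. Then, along every solution of
\eqref{eq:distributed}, $x(t)$ converges exponentially to
$x^*=\mathbf 1_N\otimes y^*$.
\end{corollary}

\begin{proof}
Take $T=\boldsymbol L$, $b=0$, and $\kappa_1=\gamma_2^2$. Then \eqref{eq:rsi}
and the lower bound in \eqref{eq:TT} hold. Since $\nabla f(x^*)$ is orthogonal
to $\ker\boldsymbol L$, the equation $\boldsymbol L\lambda^*=-\nabla f(x^*)$ is
solvable. Choose the solution with the same component in $\ker\boldsymbol L$ as
$\lambda(0)$. Set
\begin{gather*}
\varepsilon=\min\{\alpha/(2\gamma_N),\ 1/(l+\alpha\gamma_N)\},\\
\phi(x)=f(x)+\tfrac12x^\top(\alpha\boldsymbol L-\varepsilon\boldsymbol L^2)x,
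\end{gather*}
and define $u$ and $w$ as before. This gives \eqref{eq:shifted}. The bounds
$\varepsilon\boldsymbol L^2\preceq\alpha\boldsymbol L-\varepsilon\boldsymbol L^2
\preceq\alpha\gamma_NI$ give \eqref{eq:a} and \eqref{eq:normal}. Hence
$\|\tilde x\|^2\le C\,\tilde x^\top u$, as in Corollary~\ref{cor:rsi}. Finally,
$w(t)$ stays in the range of $\boldsymbol L$, so
$\|\boldsymbol Lw\|^2\ge\kappa_1\|w\|^2$. Thus \eqref{eq:decay} holds with
$2\rho=1/C$.
\end{proof}

This recovers the convergence statement of \cite[Corollary~1]{li}; see
\cite{liang} for a related result. The local functions are convex here, and we
make no claim about the nonconvex extension in \cite[Corollary~2]{li}.

\section{Conclusion}
Dividing the penalty between the objective and the multiplier reduces the
exponential convergence theorem of \cite{li} to the scalar estimate
\eqref{eq:decay}. One computation covers $m=n$ and $m<n$, allows every
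$\alpha>0$, and bounds both the primal and the dual error with explicit
constants. The same estimate applies when curvature is assumed only on the
feasible set.

\end{document}
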